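# Continuous graph neural networks of fixed size on analytic kernels: a construction and two lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Continuous graph neural networks (cGNNs) are the limits of graph neural networks on large latent position random graphs. Cordonnier, Keriven, Tremblay and Vaiter proved that they approximate every continuous operator when the kernel has full rank and simple spectrum and the inputs form a compact subset of one orthant of its eigenbasis. Their networks grow with the target and the accuracy. We ask whether this growth is necessary for real-analytic full-rank kernels on $[0,1]^d$, such as the Gaussian kernel. When $d\ge2$, it typically is not. For a Baire-generic positive latent density of class $C^k$, $k<\infty$, ReLU cGNNs with 10 layers, $5k+22$ channels and unbounded weights approximate every continuous operator on every compact subset of $L^2$. We then prove two lower bounds. No fixed size is universal when the density is analytic, in any dimension. Nor is any for the Gaussian kernel in dimension one, whatever the positive continuous density. Both failures occur on a single input inside an orthant.

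**Index Terms**—graph neural networks, random graphs, neural operators, size lower bounds.

## I. INTRODUCTION

On random graphs of increasing size, a graph neural network (GNN) with fixed weights approaches a non-linear operator acting on functions of the latent position, called a cGNN [2]. Cordonnier *et al.* [1] asked which operators can be approximated in this way. The difficulty is that the network never sees the latent positions. All it can use is one integral operator, which it does not choose. Their solution extracts eigenfunctions by polynomial filters and fixes their signs by confining the inputs to an orthant. The depth and the width both increase with the number of eigenfunctions used.

Other studies of this limit describe the functions computed from a prescribed input or positional encoding [3], [4], or relate expressivity to Weisfeiler–Leman tests [5], [6]. They also let the architecture grow. In operator learning, growth is known to be necessary for several standard ReLU architectures, which need exponentially many parameters for some Lipschitz operators [7]. Non-standard activations or architectures give algebraic rates [8], and bounded width is possible if the depth is unbounded [9]. For functions of finitely many variables, networks of fixed size can be universal with special activations [10], [11], but not with ReLU. To our knowledge, neither universality nor its failure at fixed size has been established for cGNNs under the full-rank assumption of [1].

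In this paper, we study that question for real-analytic kernels of full rank on $[0,1]^d$.

- If $d\ge2$ and the latent density is generic in $C^k$, one ReLU architecture with 10 layers and width $5k+22$ is universal (Theorem 1). It does not depend on the kernel, the dimension, the target or the accuracy. It needs no orthant, no simple spectrum and no pooling.
- Genericity cannot be dropped. If the density is analytic, for instance uniform, no fixed size is universal (Theorem 2).
- The condition $d\ge2$ cannot be dropped. For the Gaussian kernel on $[0,1]$, producing $N$ oscillations with depth $L$ and width $w$ requires $L^2w\gtrsim\log N$, uniformly over all positive continuous densities (Theorem 3).

The construction has two ingredients. First, when $d\ge2$, generic products of sections of the kernel are linearly independent, so that two rounds of message passing with suitable masks implement any matrix. Second, a network of fixed size can read any mask from the small fluctuations of the density along level sets. Storing all targets in one fixed object goes back to Maiorov and Pinkus [10], who use the activation, and Baire's theorem plays a similar role in Kahane's proof of the superposition theorem [12]. Here the object is the law of the unobserved nodes.

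## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Latent position model with an analytic kernel

Let $\mathcal X=[0,1]^d$. Nodes receive independent positions with law $P=p\,dx$, and nodes at $x$ and $y$ are joined with probability $W(x,y)$. For an integer $k\ge0$, let
$$\mathcal P_k=\Big\{p\in C^k(\mathcal X):\ p>0,\ \textstyle\int p=1\Big\}.$$
With the $C^k$ norm, this is a Baire space. A property is *generic* if it holds on a countable intersection of dense open sets.

We work in $\mathcal H=L^2(\mathcal X,dx)$, whose norm $\|\cdot\|$ is equivalent to that of $L^2(P)$. The limit of the normalized adjacency matrix is
$$\mathcal Sg=\mathcal S_pg=\int W(\cdot,y)g(y)p(y)\,dy .$$

**Standing assumption.** The kernel $W:\mathcal X^2\to[0,1]$ is symmetric and real-analytic near $\mathcal X^2$. It has *full rank*, meaning that $\mathcal S$ is injective on $\mathcal H$.

Full rank says that the *sections* $W_x=W(x,\cdot)$ span a dense subspace of $\mathcal H$, so it does not depend on $p$. The Gaussian kernel $e^{-\kappa|x-y|^2/2}$, $\kappa>0$, qualifies, by analytic continuation and the Fourier transform. We fix a convex open set $\Omega\subset\mathbf C^d$ containing $\mathcal X$ such that $W$ extends holomorphically to $\Omega^2$.

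### B. Continuous graph neural networks of fixed size

Let $\rho(t)=\max(t,0)$. Starting from a scalar input $f^{(0)}=f\in\mathcal H$, a cGNN computes
$$f^{(l+1)}=\rho\Big(\theta_0^{(l)\top}f^{(l)}+\theta_1^{(l)\top}\mathcal Sf^{(l)}+\theta_2^{(l)\top}\!\int f^{(l)}dP+b^{(l)}\Big).\tag{1}$$
The last layer has one channel and no activation. The integral is the global pooling allowed in [1]. Our lower bounds cover it, and our construction does not use it.

We write $\mathcal G_{L,w}(p)$ for the set of operators obtained with $L$ layers, at most $w$ channels per layer, and arbitrary real weights.

### C. Expressivity at fixed size

**Definition 1** (Universality, after [1]). *A family $\mathcal G$ of operators is universal on a compact set $\mathcal K\subset\mathcal H$ if every continuous $\mathcal T:\mathcal H\to\mathcal H$ satisfies*
$$\inf_{\Phi\in\mathcal G}\ \sup_{f\in\mathcal K}\|\Phi(f)-\mathcal T(f)\|=0 .$$
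*It is universal if this holds for every compact $\mathcal K$.*

Given an orthonormal eigenbasis $(\varphi_i)$ of $\mathcal S$ in $L^2(P)$, with eigenvalues $\lambda_i$, put
$$\mathcal O^+=\{f:\langle f,\varphi_i\rangle_{L^2(P)}>0\text{ for all }i\}.$$
Theorem 1 of [1] states that if $\mathcal S$ is compact and self-adjoint, with full rank and simple eigenvalues, then $\bigcup_{L,w}\mathcal G_{L,w}$ is universal on the compact subsets of $\mathcal O^+$. We ask when a single $\mathcal G_{L,w}(p)$ is universal.

## III. OPERATOR LEARNING WITH ONE KERNEL AND FIVE MASKS

In this section, $p\in\mathcal P_0$ is arbitrary. We show that six applications of $\mathcal S$ are enough if the network is also given five freely chosen functions on $\mathcal X$.

### A. Encoding and decoding by sections

We start from the encoder–decoder scheme of [1], [13], with sections in place of eigenfunctions.

**Lemma 1.** *The following operators form a universal family:*
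$$\Psi(f)=\sum_{j=1}^N\Big(B\,\rho\big(A\,(\mathcal Sf(z_l))_{l=1}^N+b\big)\Big)_j\,W_{z_j},\tag{2}$$
*where $N\ge1$, $z\in\mathcal X^N$, $A,B\in\mathbf R^{N\times N}$ and $b\in\mathbf R^N$.*

*Proof.* Let $(z_j)$ be dense in $\mathcal X$, and let $\pi_n$ be the orthogonal projection of $L^2(P)$ onto the span of $W_{z_1},\dots,W_{z_n}$. By full rank, $\pi_n$ tends to the identity uniformly on compact sets. Hence $\pi_n\mathcal T\pi_n\to\mathcal T$ uniformly on $\mathcal K$.

The function $\pi_nf$ depends linearly on the numbers $\langle f,W_{z_j}\rangle_{L^2(P)}=\mathcal Sf(z_j)$, $j\le n$. So $\pi_n\mathcal T\pi_nf$ is a combination of the $W_{z_j}$ whose coefficients are continuous functions of these numbers. Approximate these functions on the relevant compact set by a ReLU network with one hidden layer [14], and pad the matrices with zeros. ∎

### B. Products of sections

To implement the matrices in (2), we need the $N^2$ products $W_{x_i}W_{z_j}$ to be linearly independent. For the Gaussian kernel, this holds as soon as the sums $x_i+z_j$ are distinct. In general it depends on the dimension. For $W(x,y)=1/(2-xy)$ on $[0,1]$, partial fractions show that the products span at most $2N$ dimensions. We prove that no such collapse occurs when $d\ge2$.

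Call $y\in\Omega$ *good* if, for every $r$, the Taylor polynomials of order $r$ at $y$ of the sections span all polynomials of degree at most $r$.

**Lemma 2.** *Good points are dense in $\Omega$, and real good points are dense in $\mathcal X$.*

*Proof.* Fix $r$, and consider the vectors $(\partial^\alpha W_x(y))_{|\alpha|\le r}$, $x\in\mathcal X$. Suppose that they span a proper subspace for every $y$ interior to $\mathcal X$. Near a point where this subspace has maximal dimension, a fixed finite set of values of $x$ gives a basis of it. There are therefore analytic functions $a_\alpha$ near that point, not all zero, with
$$\sum_\alpha a_\alpha\,\partial^\alpha W_x=0\quad\text{for all }x .$$
For every test function $\chi$ supported there, $\sum_\alpha(-1)^{|\alpha|}\partial^\alpha(a_\alpha\chi)$ is orthogonal to all sections, and so vanishes. This forces all $a_\alpha$ to vanish, a contradiction.

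Hence some determinant formed from these vectors is a non-zero holomorphic function of $y$. Its zero set has measure zero both in $\Omega$ and in $\mathcal X$. Take the union over $r$. ∎

**Lemma 3.** *Let $d\ge2$ and $N\ge1$. For $(x,z)$ in a dense open subset of $\mathcal X^N\times\mathcal X^N$, the $N^2$ functions $W_{x_i}W_{z_j}$ are linearly independent.*

*Proof.* Gram determinants are analytic in the points, so one example is enough. We choose the $z_j$ one at a time.

Suppose that $z_1,\dots,z_m$ have been chosen. Let $G$ be the set of $x\in\mathcal X^N$ for which the $W_{x_i}$ are independent and the $Nm$ products $W_{x_i}W_{z_j}$ are independent. Assume that $G$ is non-empty, hence open and dense. This holds for $m=0$. Let $U_x$ and $U'_x$ be the complex spans of these two families.

Suppose that no choice of $z_{m+1}$ and $x\in G$ keeps the products independent. Then
$$\forall z\in\mathcal X,\ \forall x\in G,\quad\exists\,v\in U_x\setminus\{0\},\ v'\in U'_x:\qquad vW_z=v'.\tag{3}$$
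Fix $x^0\in G$. Let $Z$ be the set of pairs $(u,u')\in U_{x^0}\times U'_{x^0}$, with $u\ne0$, such that for every $x\in G$ the linear map
$$U_x\times U'_x\ni(v,v')\longmapsto vu'-v'u$$
is not injective. This condition is the vanishing of minors, so $Z$ is a locally closed complex algebraic set. By (3), every section equals $u'/u$ for some $(u,u')\in Z$. We show that these ratios span a finite-dimensional space, which contradicts full rank.

*Step 1: each ratio is holomorphic at each good point $y$.* Write $u'/u=a/q$ in lowest terms in the factorial ring of holomorphic germs at $y$. Suppose that $q(y)=0$. Consider the quotient of this ring by the multiples of $q$ and the germs vanishing to order $N+1$. Since $d\ge2$, its dimension is at least
$$\binom{N+d}{d}-\binom{N-1+d}{d}\ge N+1 .$$
The sections span this quotient, because $y$ is good. So some $x\in\mathcal X^N$ makes the images of the $W_{x_i}$ independent. This is an open condition, and we may take $x\in G$.

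By the definition of $Z$, we have $va=v'q$ for some $(v,v')\ne0$ in $U_x\times U'_x$, and necessarily $v\ne0$. Then $q$ divides $v$, so $v$ is zero in the quotient. This contradicts the choice of $x$.

*Step 2: the ratios span a finite-dimensional space.* Let the coordinates of $\phi:\Omega\to\mathbf C^n$ be a basis of $U_{x^0}+U'_{x^0}$. The Zariski closure of $\phi(\Omega)$ is irreducible, since $\Omega$ is connected. Let $Y$ be a smooth affine dense open subset of it. By Lemma 2, every non-empty Zariski open subset of $Y$ contains $\phi(y)$ for some good $y$.

Partition $Z$ into finitely many smooth irreducible affine varieties, and let $Z_1$ be one of them. There are bilinear forms $\ell,\ell'$ such that, for $\zeta=(u,u')$,
$$\ell(\zeta,\phi(y))=u(y),\qquad\ell'(\zeta,\phi(y))=u'(y).$$
Consider the rational function $R=\ell'/\ell$ on the smooth variety $Z_1\times Y$. Let $D$ be an irreducible component of its polar divisor. At the points of a dense open subset $D^\circ$ of $D$, the function $1/R$ is regular and vanishes.

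Suppose that the projection of $D$ is dense in $Y$. By Chevalley's theorem, that of $D^\circ$ contains a non-empty Zariski open set. So $D^\circ$ contains a point $(\zeta,\phi(y))$ with $y$ good. Restricting the identity $\ell=(1/R)\ell'$ gives $u=hu'$ near $y$, with $h$ holomorphic and $h(y)=0$. This contradicts Step 1.

We can therefore shrink $Y$ to a non-empty affine open subset $Y_1$ that misses the projections of all polar components. On the smooth variety $Z_1\times Y_1$, the function $R$ has no poles, so it is regular. It thus belongs to $\mathbf C[Z_1]\otimes\mathbf C[Y_1]$, say $R=\sum_{i=1}^Ia_i\otimes b_i$. On the non-empty open set $\phi^{-1}(Y_1)$, all ratios coming from $Z_1$ lie in the span of the $I$ functions $b_i\circ\phi$. The identity theorem completes the proof. ∎

### C. Matrices from masks

For $M>0$, define the gate
$$[m,u]=\rho(u-M+Mm)-\rho(-u-M+Mm)-\rho(u-M-Mm)+\rho(-u-M-Mm).$$
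It equals $mu$ whenever $m\in\{-1,0,1\}$ and $|u|\le M$. Given $\tau>0$ and five *masks* $m_1,\dots,m_5\in\mathcal H$, consider the operator $f\mapsto u_6$ defined by
$$\begin{aligned}u_1&=\mathcal Sf,&u_4&=\tau^{-1}\mathcal S\rho(u_3+m_5-M+Mm_3),\\u_2&=\tau^{-1}\mathcal S[m_1,u_1],\qquad&u_5&=\tau^{-1}\mathcal S[m_4,u_4],\\u_3&=\tau^{-1}\mathcal S[m_2,u_2],&u_6&=\tau^{-1}\mathcal S[m_1,u_5].\end{aligned}\tag{4}$$
Alternating a fixed transform with diagonal masks is a known way to factor matrices [15]. Here Lemma 3 makes the number of factors independent of the size of the matrix.

**Proposition 1.** *Let $d\ge2$, and let $\mathcal F$ be dense in $\mathcal H$. The operators (4), with $\tau,M>0$ and masks in $\mathcal F$, form a universal family.*

*Proof.* It is enough to approximate an operator $\Psi$ of the form (2) on a compact set $\mathcal K$. The operator $\Psi$ depends continuously on $z$, uniformly on $\mathcal K$. By Lemma 3, we may thus assume that the $z_j$ are interior points, and that there are interior points $x_i$ for which the $W_{x_i}W_{z_j}$ are independent.

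The matrices $(W_{x_i}(y)W_{z_j}(y))_{ij}$, for interior $y$, then span $\mathbf R^{N\times N}$. So there are signed measures $\nu_2,\nu_4$, each supported on finitely many interior points, with
$$\int W_{x_i}W_{z_j}\,d\nu_2=A_{ij},\qquad\int W_{x_i}W_{z_j}\,d\nu_4=B_{ji}.$$
Put $\nu_1=\sum_j\delta_{z_j}$ and $\nu_3=\sum_i\delta_{x_i}$. Let $T_ru=\int W(\cdot,y)u(y)\,d\nu_r(y)$. The $x_i$ are distinct, so there is a continuous $m_5$ with $m_5(x_i)=b_i$. For continuous $u$,
$$T_2T_1u(x_i)=\sum_jA_{ij}u(z_j),\qquad T_4T_3u(z_j)=\sum_iB_{ji}u(x_i).$$
Therefore
$$\Psi(f)=T_1T_4T_3\,\rho(T_2T_1\mathcal Sf+m_5).\tag{5}$$

For $r\le4$, write $\nu_r=\sum_j\alpha_j\delta_{y_j}$ with distinct points. Set $m_r=\sum_j\operatorname{sgn}(\alpha_j)\mathbf 1_{Q_j}$, where $Q_j$ is the ball centred at $y_j$ with $P(Q_j)=\tau|\alpha_j|$. For small $\tau$ these balls are disjoint.

The operators $u\mapsto\tau^{-1}\mathcal S(m_ru)$ are uniformly bounded on $C(\mathcal X)$ and converge strongly to $T_r$ as $\tau\to0$. So they converge uniformly on compact sets. Since $\mathcal S\mathcal K$ is compact in $C(\mathcal X)$, we can fix $\tau$ so that substituting them in (5) changes $\Psi$ on $\mathcal K$ as little as we wish. For $M$ large, the resulting operator coincides with (4) on $\mathcal K$.

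Finally, once $\tau$ and $M$ are fixed, (4) is Lipschitz in $(m_1,\dots,m_5)\in\mathcal H^5$, uniformly in $f$. We may thus replace the masks by nearby elements of $\mathcal F$. ∎

## IV. GENERIC LATENT DENSITIES AND A UNIVERSAL ARCHITECTURE

It remains to produce the masks at fixed size, without access to the latent space.

### A. Reading the density along a level set

Fix $k\ge0$, and let
$$\psi(s)=\sum_{j=0}^{k+3}(-1)^j\binom{k+3}{j}\rho(s-j).$$
Let $\Theta$ be the same finite difference of $\rho^{k+2}/(k+2)!$. A difference of order $k+3$ annihilates polynomials of degree $k+2$. So $\Theta$ has compact support, and $\psi=\Theta^{(k+1)}$ is a non-zero Lipschitz function with compact support. Define
$$\mathcal F_0(p)=\{a\,\mathcal S_p1:\ a\in\mathbf R\},$$
$$\mathcal F_{n+1}(p)=\Big\{a\,\mathcal S_p\,\psi\Big(\frac{F-t}{h}\Big):\ F\in\mathcal F_n(p),\ a,t\in\mathbf R,\ h>0\Big\}.$$
These functions are analytic near $\mathcal X$. The definition makes sense for unnormalized $p$, and the sets do not change when $p$ is multiplied by a positive constant.

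We call $t$ *regular* for $F$ if
$$D_F(y)=\sum_iy_i(1-y_i)\,(\partial_iF(y))^2>0\quad\text{on }\{F=t\}.$$
By Sard's theorem, applied on each face of the cube, the non-regular values form a compact set of measure zero.

**Lemma 4.** *Let $p\in\mathcal P_k$ be $C^\infty$, let $F\in\mathcal F_n(p)$, and let $t$ be regular for $F$. Let $G$ be a finite linear combination of sections $W_y$ at interior points $y$ with $F(y)=t$. For every $\varepsilon>0$, there are a $C^\infty$ density $p'\in\mathcal P_k$ and $F'\in\mathcal F_{n+1}(p')$ with*
$$\|p'-p\|_{C^k}<\varepsilon,\qquad\|F'-G\|_\infty<\varepsilon .$$

*Proof.* Let $\sigma$ be the surface measure on $\{F=t\}$ divided by $|\nabla F|$. Using bumps around the given points, choose a smooth $\gamma$, compactly supported in the interior of $\mathcal X$, such that
$$G_\gamma=\int W_y\,\gamma(y)\,d\sigma(y)$$
is uniformly within $\varepsilon/2$ of $G$.

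For a function $\theta$ on $\mathbf R$, write $\theta_h=\theta((F-t)/h)$. If $\theta$ is continuous with compact support and $g\in C(\mathcal X)$, the coarea formula gives, uniformly on $\mathcal X$ as $h\to0$,
$$\frac1h\int W_y\,\theta_h(y)g(y)\gamma(y)\,dy\ \longrightarrow\ \Big(\int\theta\Big)\int W_y\,g(y)\gamma(y)\,d\sigma(y).\tag{6}$$
Choose $\chi\in C_c^\infty(\mathbf R)$ with $\int\chi=0$ and $\int\chi\psi=1$, and put
$$p_h=p+\delta h^k\chi_h\gamma .$$
The functions $h^k\chi_h\gamma$ are bounded in $C^k$ for $h\le1$. Fix $\delta>0$ so small that, for all such $h$, the function $p_h$ is positive and its normalization is within $\varepsilon$ of $p$ in $C^k$. We now let $h\to0$ and estimate three terms in the uniform norm.

*The perturbation.* By (6) with $\theta=\chi\psi$ and $g=1$,
$$(\mathcal S_{p_h}-\mathcal S_p)\psi_h=\delta h^{k+1}\big(G_\gamma+o(1)\big).\tag{7}$$

*The background.* Near $\{F=t\}$, define a smooth vector field by $\xi_i=y_i(1-y_i)\partial_iF/D_F$. It satisfies $\xi\cdot\nabla F=1$ and has no flux through $\partial\mathcal X$. With $\Lambda g=\operatorname{div}(g\xi)$, integrating by parts $k+1$ times gives
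$$\mathcal S_p\psi_h(x)=(-h)^{k+1}\int\Theta_h\,\Lambda^{k+1}(W_xp)\,dy=O(h^{k+2}),\tag{8}$$
because the support of $\Theta_h$ has volume $O(h)$.

*The change in $F$.* Let $\widetilde F\in\mathcal F_n(p_h)$ be defined by the same parameters as $F$. Since $\int\chi=0$, (6) gives $(\mathcal S_{p_h}-\mathcal S_p)g=o(h^{k+1})$ for each fixed continuous $g$. The operators $\mathcal S_{p_h}$ are uniformly bounded, $\psi$ is Lipschitz, and the parameters of $F$ are fixed. Induction over the stages defining $F$ therefore yields $\|\widetilde F-F\|_\infty=o(h^{k+1})$.

It follows that $\psi((\widetilde F-t)/h)-\psi_h$ is uniformly $o(h^k)$ and is supported in a set of volume $O(h)$. Its image under $\mathcal S_{p_h}$ is $o(h^{k+1})$. Together with (7) and (8), this gives
$$\frac1{\delta h^{k+1}}\,\mathcal S_{p_h}\psi\Big(\frac{\widetilde F-t}{h}\Big)\longrightarrow G_\gamma .$$
Take $h$ small and $p'=p_h/\int p_h$. ∎

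### B. Two readings give every function

The sections along one level set need not span a dense subspace. We use a first reading to create a new level set that passes near any prescribed points.

**Lemma 5.** *Let $d\ge2$. For generic $p\in\mathcal P_k$, the set $\mathcal F_2(p)$ is dense in $\mathcal H$.*

*Proof.* For $u\in\mathcal H$ and $\varepsilon>0$, let $\mathcal U$ be the set of $p\in\mathcal P_k$ with $\operatorname{dist}(u,\mathcal F_2(p))<\varepsilon$. It is open, since an element of $\mathcal F_2(p)$ with fixed parameters depends continuously on $p$. As $\mathcal H$ is separable, it suffices to prove that $\mathcal U$ is dense.

By full rank, there are coefficients $\alpha_1,\dots,\alpha_N$ and disjoint open balls $Q_1,\dots,Q_N$ inside $\mathcal X$ such that
$$\Big\|u-\sum_i\alpha_iW_{x_i}\Big\|<\varepsilon/2\qquad\text{whenever }x_i\in Q_i\text{ for all }i.\tag{9}$$
Also by full rank, $\mathcal S_p1$ is constant for at most one $p\in\mathcal P_k$. So the $C^\infty$ densities for which $F_0=\mathcal S_p1$ is non-constant are dense. Start from one of them.

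The interior points at which $F_0$ takes a regular value form a non-empty open set. By Lemma 2, this set contains a good point $y$. Let $\Gamma$ be the level set of $F_0$ through $y$, intersected with the interior of $\mathcal X$.

Since $d\ge2$, the set $\Gamma$ contains a regular curve through $y$. As $y$ is good, the restrictions of the sections to this curve span an infinite-dimensional space. Thus $W$ has infinite rank on $\mathcal X\times\Gamma$, and we can choose $2N$ independent sections at points of $\Gamma$.

The determinant of their values at $2N$ variable points is a non-zero analytic function. It is therefore non-zero for some choice of two points in each $Q_i$. Hence a combination $G$ of these sections takes both values $2$ and $-2$ in each $Q_i$.

Lemma 4 gives a $C^\infty$ density $p'$ arbitrarily close to $p$, and $F_1\in\mathcal F_1(p')$ with $\|F_1-G\|_\infty<1$. Let $t\in(-1,1)$ be regular for $F_1$. Each $Q_i$ contains a point $x_i$ with $F_1(x_i)=t$. Apply Lemma 4 again, to $p'$, $F_1$ and $\sum_i\alpha_iW_{x_i}$. By (9), we obtain a density in $\mathcal U$ arbitrarily close to $p'$. ∎

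### C. Assembling the network

**Theorem 1.** *Let $d\ge2$, let $k\ge0$ be an integer, and let $W$ be real-analytic with full rank. For generic $p\in\mathcal P_k$, the family $\mathcal G_{10,\,5k+22}(p)$ is universal on every compact subset of $\mathcal H$, even without pooling.*

*Proof.* Take $p$ as in Lemma 5. By Proposition 1, it is enough to implement (4) with five masks in $\mathcal F_2(p)$. A signed function $u$ is carried through a layer by the two channels $\rho(u)$ and $\rho(-u)$.

| Layers | Contents | Channels |
|---|---|---|
| 1 | $f$ and the constant $1$ | $3$ |
| 2, 3 | $f$ and, for each mask, the $k+4$ ReLUs of one application of $\psi$ | $5(k+4)+2$ |
| 4 | $\mathcal Sf$ and the five masks | $12$ |
| 5–9 | the masks and, in turn, the ReLUs defining $u_2,\dots,u_6$ | $\le14$ |
| 10 | the output $u_6$ | $1$ |

Each layer has the form (1) with $\theta_2=0$. ∎

The generic set depends only on $W$ and $k$. In particular, the random graph model is fixed before the target, the compact set and the accuracy are chosen.

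## V. LOWER BOUNDS ON THE SIZE

### A. Sign changes

As in [11], [16], we obtain lower bounds by counting oscillations. A function $v$ on $[0,1]$ has *at most $n$ sign changes* if, after removing at most $n$ points, it is non-negative or non-positive on each remaining interval. Let
$$g_N(x)=\sqrt2\,\sin(2\pi Nx_1).$$
Each period of $g_N$ on which $v$ keeps its sign contributes at least $1/(2N)$ to $\int(v-g_N)^2$. So, if $v\in\mathcal H$ has at most $n$ sign changes on every line parallel to the first axis, then
$$\|v-g_N\|^2\ge\frac12\Big(1-\frac nN\Big).\tag{10}$$

### B. Analytic densities

Here *subanalytic* means globally subanalytic, that is, definable in the real field with restricted analytic functions. Such functions are stable under sums, products, composition and $\rho$. A function analytic near a compact subanalytic set is subanalytic on that set. In a subanalytic family of subsets of $\mathbf R$, the number of connected components is bounded [21]. A function is *constructible* if it lies in the algebra generated by subanalytic functions and logarithms of positive subanalytic functions.

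We use the preparation theorem of Parusiński and Lion–Rolin [17], [18] (see also [20, Section 2]).

**Preparation theorem.** *Given finitely many subanalytic functions of $(s,y)\in\mathbf R^n\times\mathbf R$ on a common domain, that domain has a finite subanalytic partition into graphs over $s$ and cells whose fibres over $s$ are open intervals. On each cell of the second kind, there are an integer $q\ge1$ and a subanalytic $\zeta(s)$ with $\eta=|y-\zeta(s)|^{1/q}>0$, such that each given function equals*
$$\alpha(s)\,\eta^m\,U\big(\omega(s),\,\beta_1(s)/\eta,\,\beta_2(s)\eta\big).$$
*Here $m\in\mathbf Z$, the maps $\alpha,\omega,\beta_1,\beta_2$ are subanalytic, the argument of $U$ is bounded, and $U$ is analytic and non-vanishing near the closure of the range of that argument.*

Integrals of subanalytic families are constructible [19], [20]. This fact alone cannot be iterated through a cGNN, because ReLU does not preserve constructibility. We follow the integration method of those papers to show that, for an analytic kernel, the logarithms involve only the parameters and not the latent position.

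Let $T$ be a subanalytic set. Call a function on $T\times\mathcal X$ *split* if it is a finite sum of terms
$$c(t)\,H(\phi(t),x),\tag{11}$$
where $c$ is constructible, $\phi$ is bounded and subanalytic, and $H$ is analytic near $\overline{\phi(T)}\times\mathcal X$. A split function on a subanalytic subset of $T$ remains split when extended by zero. We may therefore argue piece by piece.

**Lemma 6.** *Let $F(s,y,x)$ be split on $(T\times[0,1])\times\mathcal X$, and bounded in $y$ for each $(s,x)$. Then $\int_0^1F(s,y,x)\,dy$ is split on $T\times\mathcal X$.*

*Proof.* Prepare all subanalytic functions of $(s,y)$ that occur in $F$. Graphs contribute nothing to the integral. On any other cell, $\eta$ ranges over an interval $(a(s),b(s))$ with $0\le a<b<\infty$.

A bounded monomial $\alpha(s)\eta^m$ is a bounded subanalytic function of $s$ times a non-negative power of $\eta/b$ or of $a/\eta$. (It vanishes if $m<0$ and $a=0$.) After changing variables, $F\,dy$ is thus a finite sum of terms
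$$c(s)\,\eta^m(\log\eta)^e\,H\big(\omega(s),a/\eta,\eta/b,x\big)\,\frac{d\eta}{\eta}.\tag{12}$$
Here $c$ is constructible and $\omega$ is bounded and subanalytic. The function $H$ is analytic near $R\times\mathcal X$, where $R$ is the closure of the range of $(\omega,a/\eta,\eta/b)$.

By compactness, there are $\varepsilon\in(0,1)$ and a compact neighbourhood $R_1$ of $\{\omega:(\omega,0,0)\in R\}$, possibly empty, with two properties. Each $H$ is holomorphic near $R_1\times\{|u|,|v|\le2\varepsilon\}\times\mathcal X$. Each $(\omega,u,v)\in R$ with $u,v\le\varepsilon$ has $\omega\in R_1$.

Cut $(a,b)$ into the middle interval, where $a/\eta\le\varepsilon$ and $\eta/b\le\varepsilon$, and at most two intervals $(a',b')$ with $1<b'/a'\le1/\varepsilon$.

*The outer intervals.* Substitute $\eta=a'(1+\tau(b'/a'-1))$, with $\tau\in[0,1]$. Then (12) becomes a sum of products of a constructible function of $s$ and an analytic function of
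$$(\tau,\ \omega,\ b'/a',\ a/a',\ a'/b,\ x).$$
The second factor is analytic near the compact closure of the range of these variables. Integrating over $\tau$ gives a split function.

*The middle interval.* Expand $H=\sum_{i,j}H_{ij}(\omega,x)u^iv^j$. The term $(i,j)$ of (12) is a multiple of $\eta^n(\log\eta)^e\,d\eta/\eta$, where $n=m-i+j$. If $n=0$, take the primitive $(\log\eta)^{e+1}/(e+1)$. Otherwise take $\eta^n$ times a polynomial in $\log\eta$, whose coefficients are at most $e!$ in absolute value.

These bounded factors preserve convergence on $|u|,|v|<2\varepsilon$. So (12) has a primitive
$$c(s)\,\eta^m\sum_{r=0}^{e+1}(\log\eta)^r\,H_r(\omega,a/\eta,\eta/b,x),$$
with $H_r$ analytic near $R_1\times[0,\varepsilon]^2\times\mathcal X$. Its value at $\eta=\varepsilon b$ is split, and so is its value at $\eta=a/\varepsilon$ when $a>0$.

When $a=0$, fix $(s,x)$ and add the primitives of all terms (12). As $\eta\to0$, the sum is $o(1)$ plus a finite combination of the functions $\eta^n(\log\eta)^r$ with $n\le0$ and $(n,r)\ne(0,0)$. These functions diverge at distinct rates. The sum has a finite limit because $F$ is integrable, so that limit is zero. ∎

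**Theorem 2.** *Let $d\ge1$, and let $W$, $p$ and the input $f$ be real-analytic near their domains. For all $L$ and $w$, there is $N_0$ such that*
$$\|\Phi(f)-g_N\|>\tfrac12\qquad\text{for all }N\ge N_0\text{ and all }\Phi\in\mathcal G_{L,w}(p).$$
*When $W$ has full rank, such an input exists in $\mathcal O^+$. Hence no fixed size is universal, even on a single point of the orthant.*

*Proof.* We show by induction that the channels of a given layer, over all choices of weights, belong to one subanalytic family $(g_t)_{t\in T}$ of bounded functions on $\mathcal X$. This holds for the input.

Given such a family, the function $g_t(y)p(y)W(x,y)$ is split, with parameter $(t,y)$. Applying Lemma 6 $d$ times gives
$$\mathcal Sg_t=\sum_{j=1}^Jc_j(t)\,H_j(\phi_j(t),\cdot).$$
Replace the numbers $c_j(t)$ by $J$ free real parameters. The result is a subanalytic family of bounded functions that contains every $\mathcal Sg_t$. Pooled terms are constants, and can also be treated as free parameters. Linear combinations of bounded length and $\rho$ preserve subanalytic families, which completes the induction.

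All outputs therefore have at most $n$ sign changes on each line parallel to the first axis, where $n$ does not depend on the weights. By (10), we may take $N_0=2n+1$.

Finally, $f=\mathcal S\big(\sum_i2^{-i}\operatorname{sgn}(\lambda_i)\varphi_i\big)$ is analytic near $\mathcal X$ and lies in $\mathcal O^+$. ∎

Polynomial densities are dense in $\mathcal P_k$. So the exceptional set in Theorem 1 is dense, and no larger fixed architecture removes it.

### C. Latent dimension one

Now let $d=1$ and $W(x,y)=e^{-\kappa(x-y)^2/2}$. This kernel is strictly totally positive, so $\mathcal S_p$ has simple positive eigenvalues for every $p\in\mathcal P_0$ [23]. The theorem of [1] thus applies.

We need a zero count that is uniform in $p$ and tolerates a bias. We use Jensen's formula, as Polyanskiy and Wu [22] did for positive mixtures.

**Lemma 7.** *There is $C=C(\kappa)$ with the following property. Let $\mu$ be a finite signed measure on $[0,1]$. Suppose that $q\mu$ has one sign, for some monic polynomial $q$ of degree at most $n$ with all its roots in $[0,1]$. Then, for every $b\in\mathbf R$, the function $b+\int W_y\,d\mu(y)$ vanishes identically or has at most $C(n+1)$ zeros in $[0,1]$.*

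*Proof.* We may assume $\mu\ne0$. Put
$$d\tilde\mu=e^{-\kappa y^2/2}d\mu,\qquad E(z)=\int e^{zy}d\tilde\mu(y),\qquad M(R)=\max_{|z|=R}|E(z)|,$$
and let $a=n+1+\lceil\kappa e^8\rceil$.

Write $q=\prod_{i\le r}(y-t_i)$ and $q_j=\prod_{i\le j}(y-t_i)$. Expand $e^{zy}$ by Newton's formula at the nodes $t_i$. Its divided differences of order $j$ on $[0,1]$ are at most $|z|^je^{|z|}/j!$ in modulus. For the remainder, we use $\int|q|\,d|\tilde\mu|=|\int q\,d\tilde\mu|$. This gives
$$|E(z)|\le e^{|z|}\sum_{j=0}^r\frac{|z|^j}{j!}\Big|\int q_j\,d\tilde\mu\Big| .$$
The moments of $\tilde\mu$ are the derivatives of $E$ at zero. Cauchy's estimates yield
$$\Big|\int q_j\,d\tilde\mu\Big|\le\sum_{i\le j}\binom ji\,i!\,a^{-i}M(a)\le j!\,a^{-j}e^aM(a).$$
Hence, for $R\ge a$,
$$M(R)\le(n+1)\,e^{R+a}(R/a)^nM(a)\le e^{4R}M(a).\tag{13}$$

The function in the statement has derivative $-e^{-\kappa x^2/2}H(\kappa x)$, where $H(z)=zE(z)-\kappa E'(z)$. By (13) with $R=2a$, some integer $m\in[a,2a)$ satisfies $M(m+1)\le e^8M(m)$. Choose $z_0$ with $|z_0|=m$ and $|E(z_0)|=M(m)$. Since $|E'(z_0)|\le M(m+1)$,
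$$|H(z_0)|\ge(m-\kappa e^8)M(m)\ge M(a).$$
On the disc $|z-z_0|\le9a$, we have $|H|\le12a\,M(12a)\le e^{52a}M(a)$. By Jensen's formula, $H$ has at most $52a$ zeros in the disc $|z-z_0|\le3a$, which contains $[0,\kappa]$. Rolle's theorem completes the proof. ∎

**Theorem 3.** *Let $W$ be the Gaussian kernel on $[0,1]$. There is $c=c(\kappa)>0$ such that, for every $p\in\mathcal P_0$, every $y_0\in[0,1]$ and every $\Phi\in\mathcal G_{L,w}(p)$,*
$$\|\Phi(W_{y_0})-g_N\|\le\tfrac12\quad\Longrightarrow\quad L^2w\ge c\log N .$$
*For all but countably many $y_0$, the input $W_{y_0}$ lies in $\mathcal O^+$ for a suitable choice of signs of the $\varphi_i$.*

*Proof.* Let $f=W_{y_0}$, and let $V_l$ be the span of $1$, $f$ and the channels of the first $l$ layers. Its elements are continuous. Let $n_l$ be the largest number of sign changes among them, so that $n_0\le2$.

Take $v\in V_l$. Freeze the state of each ReLU, leaving the message and pooling terms in (1) unchanged. This shows that, at each point, $v$ equals one of at most $2^{Lw}$ functions of the form
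$$b+\alpha f+\mathcal Sg,\qquad g\in V_{l-1}.\tag{14}$$
For each such $g$, some monic $q$ of degree at most $n_{l-1}$, with its roots in $[0,1]$, makes $qg$ of one sign. Apply Lemma 7 to $\mu=\alpha\delta_{y_0}+gP$ and the polynomial $(y-y_0)^2q$. Each function (14) is identically zero or has at most $C(n_{l-1}+3)$ zeros.

By continuity, every boundary point of $\{v\ne0\}$ in $[0,1]$ is a zero of one of the non-zero functions (14). Therefore
$$n_l\le2^{Lw}C(n_{l-1}+3).$$
It follows that $\log(2n_L+1)\le C'(\kappa)L^2w$. By (10), an error of at most $1/2$ requires $N\le2n_L$, which proves the bound.

For the last claim, note that $\langle W_{y_0},\varphi_i\rangle_{L^2(P)}=\lambda_i\varphi_i(y_0)$. Each $\varphi_i$ is analytic and non-zero, so it has finitely many zeros. ∎

## VI. CONCLUSION AND DISCUSSION

For analytic kernels of full rank, the possibility of bounding the size in the theorem of [1] depends on the dimension of the latent space and on the regularity of its density. When $d\ge2$ and the density is generic in $C^k$, one small architecture is universal on all of $L^2$. When the density is analytic, or when $d=1$ and the kernel is Gaussian, the size must grow even for constant targets and a single input. Theorem 1 does not contain the theorem of [1], which needs neither analyticity nor genericity.

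Theorem 1 bounds the number of weights, not their magnitude or precision. Bounded weights cannot suffice, since the outputs on a fixed input would then form a relatively compact set. There is no conflict with the bit-complexity bounds of [24]. Nor is there one with [7], because each channel of a cGNN holds a continuum of neurons.

For fixed weights and a fixed input, the finite GNN converges to its cGNN in mean square over the nodes, in probability [4]. The approximations of Theorem 1 therefore hold on sufficiently large random graphs, but we have no bound on the number of nodes required.

Several questions remain open. We do not know whether the width must grow with $k$, or whether some positive $C^\infty$ density admits a universal architecture of fixed size. Theorem 2 gives no rate, and we do not claim that the rate in Theorem 3 or the constants in Theorem 1 are optimal.

## REFERENCES

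[1] M. Cordonnier, N. Keriven, N. Tremblay, and S. Vaiter, "Seeking universal approximation for continuous limits of graph neural networks on large random graphs," in *Asilomar Conference on Signals, Systems, and Computers*, 2024.

[2] N. Keriven, A. Bietti, and S. Vaiter, "Convergence and stability of graph convolutional networks on large random graphs," in *NeurIPS*, 2020.

[3] N. Keriven, A. Bietti, and S. Vaiter, "On the universality of graph neural networks on large random graphs," in *NeurIPS*, 2021.

[4] N. Keriven and S. Vaiter, "What functions can graph neural networks compute on random graphs? The role of positional encoding," in *NeurIPS*, 2023.

[5] J. Böker, R. Levie, N. Huang, S. Villar, and C. Morris, "Fine-grained expressivity of graph neural networks," in *NeurIPS*, 2023.

[6] D. Herbst and S. Jegelka, "Higher-order graphon neural networks: Approximation and cut distance," in *ICLR*, 2025.

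[7] S. Lanthaler and A. M. Stuart, "The parametric complexity of operator learning," arXiv:2306.15924.

[8] C. Schwab, A. Stein, and J. Zech, "Deep operator network approximation rates for Lipschitz operators," arXiv:2307.09835.

[9] A. Yu, C. Becquey, D. Halikias, M. E. Mallory, and A. Townsend, "Arbitrary-depth universal approximation theorems for operator neural networks," arXiv:2109.11354.

[10] V. Maiorov and A. Pinkus, "Lower bounds for approximation by MLP neural networks," *Neurocomputing*, vol. 25, 1999.

[11] D. Yarotsky, "Elementary superexpressive activations," in *ICML*, 2021.

[12] J.-P. Kahane, "Sur le théorème de superposition de Kolmogorov," *J. Approx. Theory*, vol. 13, 1975.

[13] N. Kovachki *et al.*, "Neural operator: Learning maps between function spaces with applications to PDEs," *J. Mach. Learn. Res.*, vol. 24, 2023.

[14] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.

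[15] M. Huhtanen and A. Perämäki, "Factoring matrices into the product of circulant and diagonal matrices," *J. Fourier Anal. Appl.*, vol. 21, 2015.

[16] M. Telgarsky, "Benefits of depth in neural networks," in *COLT*, 2016.

[17] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Ann. Sci. École Norm. Sup.*, vol. 27, 1994.

[18] J.-M. Lion and J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Ann. Inst. Fourier*, vol. 47, 1997.

[19] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol. 44, 2000.

[20] R. Cluckers and D. J. Miller, "Stability under integration of sums of products of real globally subanalytic functions and their logarithms," *Duke Math. J.*, vol. 156, 2011.

[21] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

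[22] Y. Polyanskiy and Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244.

[23] A. Pinkus, "Spectral properties of totally positive kernels and matrices," in *Total Positivity and Its Applications*, Kluwer, 1996.

[24] S. Lanthaler, "Operator learning of Lipschitz operators: An information-theoretic perspective," arXiv:2406.18794.
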